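\documentclass[11pt]{article}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Rs}{{}^*\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\newcommand{\OO}{\mathcal O}
\newcommand{\GG}{\mathfrak G}
\newcommand{\mm}{\mathfrak m}
\newcommand{\bb}{\mathfrak b}
\newcommand{\ii}{\mathrm i}
\newcommand{\Diff}{\mathcal D}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
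\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Computable Exact Local Solutions of\\ Semialgebraic Filippov Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work proves a computable form of the local Peano--Filippov existence theorem for systems described by finitely many polynomial inequalities with rational coefficients and real parameters.
The velocity multifunction is assumed to be locally bounded, with closed graph and nonempty convex values.
No Lipschitz, transversality, or uniqueness condition is imposed.
An algorithm splits the initial states and parameters into finitely many semialgebraic pieces.
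For each piece it returns a program computing a positive horizon, an exact continuously differentiable solution up to that horizon, and its velocity.
The solution can be required not to chatter across any given finite family of semialgebraic switching sets.
The proof constructs a formal solution by a fixed-point argument and then shows that formal solvability is witnessed by finite certificates.
A computable local viability theorem for closed convex semialgebraic constraints follows under the contingent cone condition.
The horizon cannot be prescribed in these results, no running-time bound is given, and termination of the algorithm is proved classically.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Existence and Computation}

Peano's theorem, and its extension to discontinuous right-hand sides \cite{Fil88,AC84}, guarantees a trajectory from every initial state.
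The usual proof passes to a convergent subsequence of Euler polygons and does not say which subsequence to take.
In general this cannot be repaired.
Aberth \cite{Abe71} and Pour-El and Richards \cite{PR79} showed that the computable version of Peano's theorem is false: a computable continuous vector field may have no computable solution on any time interval, however short.

One therefore usually assumes a condition that singles out a solution, or settles for approximate solutions.
The second choice is a real loss.
A path may satisfy an inclusion with a very small residual and still be far from every exact solution.

\subsection{Motivation and Goal}

Osinenko \cite{Osi26} develops systems and control under the requirement that every object come from finite data by a procedure of arbitrary precision.
He obtains exact Filippov solutions for closed convex Hausdorff-Lipschitz values, and in cases where the values directly supply a selector.
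For Hausdorff-continuous values he obtains approximate certificates.
Relay, dry-friction, and sliding-mode models are typically not even Hausdorff-continuous.

Such models are, however, written with finitely many formulas, whereas the counterexamples above are assembled from infinitely many pieces.
The goal of this paper is to show that finite algebraic data are enough to compute exact local solutions.
Consider
\[
	\dot x\in F_c(x),\qquad x(0)=x_0(c),
\]
where the data are semialgebraic over $\Q$ and $c$ is a real parameter vector, which may include the initial state.
Assume that near $x_0(c)$ the multifunction $F_c$ is bounded, has closed graph, and has nonempty convex values.
\Cref{thm_main} gives an algorithm which partitions the parameter set into \emph{finitely many} semialgebraic pieces.
On each piece it computes a horizon $\delta(c)>0$ and an exact $C^1$ solution on $[0,\delta(c)]$, together with its velocity.
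In particular, these depend continuously on $c$ within each piece.

To our knowledge, even the existence of one computable local solution is new for continuous semialgebraic differential equations in arbitrary dimension.
The finite piecewise continuous selection of local solutions also appears to be new.
Both come from a transfer theorem that needs no convexity (\Cref{thm_transfer}).
It turns bounded formal solutions of a semialgebraic differential relation, for instance bounded solutions in a Hardy field, into computable local solutions.

\subsection{Related Work}

Collins and Gra\c ca \cite{CG09} compute solutions of differential equations and inclusions without a Lipschitz condition when the solution is unique.
Bournez and Gozzi \cite{BG24} study a class of discontinuous equations with unique solutions, and Bournez and N\'u\~nez \cite{BN26} relate the difficulty of solving equations to the logical strength of existence theorems.
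In hybrid systems, finding a smooth continuation from a switching point is known as mode selection.
It is studied for complementarity systems by van der Schaft and Schumacher \cite{SS98} and for bimodal piecewise affine systems by Thuan and Camlibel \cite{TC14}.

Our proof uses two deep results as stated inputs: the model theory of transseries of Aschenbrenner, van den Dries, and van der Hoeven \cite{ADH17,ADH22}, and van der Hoeven's theory of grid-based transseries \cite{Hoe06}.
The idea of realizing formal solutions as functions, by splitting a linearization and solving an integral equation, is taken from \cite{Hoe09,ADH24}.
Those works prove the existence of germs, and \cite{ADH24} decides whether a system has a solution in a Hardy field.
Algorithms on the formal side are developed in \cite{CFH26}.
The additions here are finite certificates, numerical evaluation of a solution, and finite uniformity in parameters.

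The closest predecessor of our formal existence step is due to Gasanov \cite[Theorem~8.1]{Gas26}.
He selects trajectories of polynomial systems on even-dimensional spheres through finitely many derivative inequalities and transfer to a Hardy field.
\Cref{sec_formal} has the same general plan, for multifunctions.
The auxiliary arguments adapt classical devices: the Lyapunov--Perron integral equation, Kaplansky's treatment of valued field extensions \cite{Kap42}, and the Hukuhara--Turrittin reduction of linear systems \cite[Chapter~3]{PS03}.

\subsection{Structure of Work}

\begin{itemize}
	\item \Cref{sec_basic} fixes the terminology and states the cited results.
	\item \Cref{sec_cert} defines certificates and converts them into programs.
	\item \Cref{sec_formal} proves that semialgebraic Filippov inclusions have formal solutions.
	\item \Cref{sec_trans} proves that a relation satisfied by grid-based transseries has a certificate, after a change of the independent variable.
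	\item \Cref{sec_main} derives the main theorems and records their limits.
\end{itemize}

\section{Basic Notions}
\label{sec_basic}

\begin{remark}
	This section describes the input data, the meaning of computation, and the fields in which formal solutions live.
	Nothing in it is new.
\end{remark}

\subsection{Finite Data and Computability}

\begin{notation}
	Vectors carry the maximum norm and matrices the induced operator norm.
	The symbol $\Diff$ denotes a Jacobian, and $\DD$ is the closed complex unit disc, viewed as a subset of $\R^2$.
	We fix a nonprincipal ultrapower $\Rs$ of $\R$ indexed by $\N$.
	It is real closed and carries $\exp$ and $\log$.
	It is also countably saturated: a decreasing sequence of nonempty internal sets has a common point.
\end{notation}

\begin{definition}[Semialgebraic data]
	A set is \emph{semialgebraic} if it is given by a finite Boolean combination of polynomial inequalities with \emph{rational} coefficients.
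	A map or multifunction is semialgebraic if its graph is.
	Other real coefficients are treated as parameters.
\end{definition}

\begin{remark}
	By the Tarski--Seidenberg theorem, first-order statements about semialgebraic data are decidable and have the same truth value in all real closed fields; see \cite{BCR98}.
	Inclusion, openness, continuity, and being $C^1$ are such statements.
	We use one symbol for a semialgebraic set in all real closed fields.
\end{remark}

\begin{definition}[Computable function]
	A function on $X\subset\R^d$ is \emph{computable} if a program approximates its value to any requested precision from rational approximations of a point promised to lie in $X$.
\end{definition}

\begin{remark}
	\label{rem_computable}
	Computable functions are continuous.
	They are effectively closed under composition, integration over compact intervals with parameters, and uniform limits with a known rate \cite{Wei00}.
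	A continuous semialgebraic map $\phi$ on $X$ is computable, uniformly in its formula.
	To evaluate it, search for an open rational box $B$ containing the argument and a rational vector $q$ with $\nrm{\phi-q}<\varepsilon$ on $B\cap X$.
\end{remark}

\begin{definition}[Filippov condition]
	A multifunction $F:\R^n\rightrightarrows\R^n$ satisfies the \emph{Filippov condition at $x_0$} if its restriction to some closed ball about $x_0$ is bounded, has closed graph, and has nonempty convex values.
\end{definition}

\begin{example}
	The condition holds everywhere for a continuous vector field, and for the Filippov regularization of a locally bounded semialgebraic field $f$.
	That regularization is the convex hull of the limit values of $f$ along the interior of its set of continuity points.
	It is semialgebraic by Carath\'eodory's theorem.
\end{example}

\subsection{Asymptotic Fields}

\begin{notation}
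	Let $\OO$ be a convex subring of an ordered field.
	Write $f\preccurlyeq g$ if $\abs f\in\abs g\OO$.
	Write $f\asymp g$ if $f\preccurlyeq g\preccurlyeq f$, and $f\prec g$ if $g\preccurlyeq f$ fails.
	This notation applies entrywise to matrices, and also after adjoining $\ii=\sqrt{-1}$ to a real closed field.
	In a differential field, $g^\dagger:=g'/g$.
\end{notation}

\begin{definition}[Pre-$H$-field]
	\label{dfn_preH}
	A \emph{pre-$H$-field} is an ordered differential field with a convex subring $\OO$ such that:
	\begin{enumerate}
		\item $g>\OO$ implies $g'>0$;
		\item $f\preccurlyeq1$ and $0\ne g\prec1$ imply $f'\prec g^\dagger$.
	\end{enumerate}
	The derivation is \emph{small} if $f\prec1$ implies $f'\prec1$.
\end{definition}

\begin{remark}
	Hardy fields are pre-$H$-fields, with $\OO$ the ring of bounded germs.
	Multiplying the derivation by a positive element preserves both axioms.
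	The \emph{$H$-closed fields} are the Liouville closed, $\omega$-free, newtonian $H$-fields of \cite{ADH17}.
	They are real closed pre-$H$-fields.
	We use their definition only through the next two theorems.
\end{remark}

\begin{theorem}[Aschenbrenner--van den Dries--van der Hoeven]
	\label{thm_adh}
	\leavevmode
	\begin{enumerate}
		\item Every pre-$H$-field extends to an $H$-closed field.
		\item All $H$-closed fields with small derivation satisfy the same first-order sentences in the language of ordered valued differential fields.
		\item One of the fields in (2) has the real algebraic numbers as its constant field.
	\end{enumerate}
\end{theorem}

\begin{proof}
	See \cite[Sections~10.5, 11.7, 14.5]{ADH17} for (1) and \cite[Corollary~16.6.3]{ADH17} for (2).
	For (3), take the Newton--Liouville closure of $\Q(x,\log x,\log\log x,\ldots)$ from \cite[Section~14.5]{ADH17}.
\end{proof}

\begin{definition}[Grid-based series]
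	Let $C$ be an ordered field and $\GG$ a totally ordered abelian group of \emph{monomials}, written multiplicatively.
	A \emph{grid} is a set $\mm_0\mm_1^{\N}\cdots\mm_k^{\N}$ with $\mm_1,\ldots,\mm_k<1$, where $0\in\N$.
	The field $C[[\GG]]$ consists of the series with coefficients in $C$ whose support lies in a grid.
	It is ordered by the leading coefficient, and $\OO$ is the convex hull of $C$.
\end{definition}

\begin{theorem}[van der Hoeven]
	\label{thm_vdh}
	Let $C$ be a real closed, totally ordered exp-log field, for instance $\R$ or $\Rs$.
	Let $\TT_C$ be the field of grid-based transseries over $C$.
	\begin{enumerate}
		\item $C[[\GG]]$ is real closed whenever $\GG$ is divisible.
		\item $\TT_C$ is $H$-closed, with small derivation and constant field $C$.
		\item Any finitely many elements of $\TT_C$ lie in a subfield $C[[\bb_1^C\cdots\bb_k^C]]$, where the monomials $\bb_l\succ1$ satisfy
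		\[
			\log\bb_1\prec\cdots\prec\log\bb_k,
			\qquad
			\log\bb_l\in C[[\bb_1^C\cdots\bb_{l-1}^C]]\quad(l\ge2).
		\]
		The derivation acts termwise, with $(\bb_l^\alpha)^\dagger=\alpha(\log\bb_l)'$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	See \cite[Chapter~3]{Hoe06} for (1) and \cite[Sections~4.4 and~5.1]{Hoe06} for (3).
	By \cite[Chapters~4, 5, 9]{Hoe06}, $\TT_C$ is a Liouville closed $H$-field with small derivation and has the intermediate value property for differential polynomials.
	Such a field is $H$-closed by \cite{ADH22}.
\end{proof}

\section{Certificates}
\label{sec_cert}

\begin{remark}
	This section introduces five rules for building solutions of differential relations on the half-line $s\ge0$.
	Every side condition is decidable.
	Later, the limit $s\to\infty$ will correspond to the initial instant $t=0$ of physical time.
\end{remark}

\begin{definition}[Relation]
	Fix the number $m$ of parameters.
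	A \emph{relation} in $p\ge0$ unknowns is a semialgebraic set $S$ of triples $(c,z,\dot z)\in\R^m\times\R^p\times\R^p$.
	Its projection to $(c,z)$ is denoted by $\pi S$.
	A \emph{computable solution over $P\subset\R^m$} is a function $z:P\times[0,\infty)\to\R^p$ such that $z$ and $\partial_sz$ are computable and
	\[
		(c,z(c,s),\partial_sz(c,s))\in S
		\qquad(c\in P,\ s\ge0).
	\]
\end{definition}

\begin{definition}[Certificate]
	Let $P\subset\R^m$ be semialgebraic.
	A \emph{certificate with domain $P$} is a finite chain of relations which starts with $P$, viewed as a relation in no unknowns.
	Each further member is obtained from its predecessor $S$ by one of the rules below.
	The maps in the rules are semialgebraic and belong to the certificate.
	\begin{itemize}
		\item[(W)] \emph{Weakening.}
		Pass to a relation containing $S$.
		\item[(M)] \emph{Mapping.}
		Let $\phi$ be $C^1$ on an open set containing $\pi S$.
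		Pass to
		\[
			\{(c,\phi(c,z),\Diff_z\phi(c,z)\dot z):(c,z,\dot z)\in S\}.
		\]
		\item[(E)] \emph{Exponential.}
		Let $\gamma:\pi S\to\R$ be continuous.
		Add an unknown $\xi$ with the conditions $\xi>0$ and $\dot\xi=\gamma(c,z)\xi$.
		\item[(G)] \emph{Growth.}
		Let $w$ be a real $C^1$ function on an open set containing $\pi S$, and let $\theta\in\Q_{>0}$.
		Suppose that $w>0$ and $\Diff_zw\,\dot z\ge\theta w$ on $S$.
		Add the condition $w\ge1$.
		\item[(L)] \emph{Lyapunov--Perron.}
		Let $\lambda_l:\pi S\to\mathbb C$ and $g_l:\pi S\times\DD^r\to\mathbb C$ be continuous for $l=1,\ldots,r$.
		Suppose that each $\re\lambda_l$ has constant sign and that, suppressing the arguments $(c,z)\in\pi S$,
		\begin{equation}
			\label{eqn_L}
			\abs{\re\lambda_l}\ge1,\qquad
			\abs{g_l(0)}\le\tfrac12\abs{\re\lambda_l},\qquad
			\abs{g_l(u)-g_l(\tilde u)}\le\tfrac12\abs{\re\lambda_l}\,\nrm{u-\tilde u}.
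		\end{equation}
		Add unknowns $u$ with the conditions $u\in\DD^r$ and $\dot u_l=\lambda_lu_l+g_l(u)$.
	\end{itemize}
	The chain is a certificate \emph{for} its last member.
\end{definition}

\begin{theorem}[Soundness]
	\label{thm_sound}
	It is decidable whether given finite data form a certificate.
	From a certificate for $S$ with domain $P$, one can compute programs for a computable solution of $S$ over $P$.
\end{theorem}

\begin{proof}
	The first claim is Tarski--Seidenberg.
	For the second, start with the empty tuple and follow the chain.
	Let $z$ be the solution constructed so far.

	Rule (W) changes nothing, and (M) is covered by \Cref{rem_computable}.
	For (E), take $\xi(c,s)=\exp\int_0^s\gamma(c,z(c,\tau))\,d\tau$.
	For (G), the value of $w$ at time $s$ is at least $\exp(\theta s)$ times its initial value.
	It suffices to shift time by the computable amount $\theta^{-1}\max\{0,-\log w(c,z(c,0))\}$.

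	For (L), evaluate the data along $z$.
	For continuous $u:[0,\infty)\to\DD^r$, set
	\[
		(\Psi u)_l(s):=
		\begin{cases}
			\displaystyle\int_0^s\exp\Bigl(\int_\tau^s\lambda_l\Bigr)g_l(\tau,u(\tau))\,d\tau,&\re\lambda_l<0,\\[2ex]
			\displaystyle-\int_s^\infty\exp\Bigl(-\int_s^\tau\lambda_l\Bigr)g_l(\tau,u(\tau))\,d\tau,&\re\lambda_l>0.
		\end{cases}
	\]
	In both cases, the modulus of the exponential kernel times $\abs{\re\lambda_l(\tau)}$ has integral at most $1$.
	By \eqref{eqn_L}, $\abs{g_l}\le\abs{\re\lambda_l}$.
	Hence $\Psi u$ takes values in $\DD^r$, and $\Psi$ is a contraction with factor $1/2$ in the supremum metric.
	Its fixed point solves the new equations.

	Cutting an improper integral at $s+R$ causes an error at most $\exp(-R)$.
	Thus the iterates $\Psi^k0$ are computable in $(c,s)$, uniformly in $k$.
	They are within $2^{-k}$ of the fixed point, which is therefore computable.
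	Its derivative is computed from the equations.
\end{proof}

\begin{example}[A divergent series]
	Rule (E) gives $t>0$ with $\dot t=-t$.
	Rule (G) with $w=1/(2t)$ gives $t\le1/2$.
	Rule (L) then applies with $\lambda=1/t$ and $g=-1$.
	The resulting program computes the bounded solution of $t^2\,du/dt=t-u$, whose expansion $t-t^2+2t^3-6t^4+\cdots$ diverges.
\end{example}

\section{Formal Solutions}
\label{sec_formal}

\begin{remark}
	This section solves a Filippov inclusion in a pre-$H$-field.
	The guiding observation is that $D=t\log t\,d/dt$ acts on every power $g=t^\alpha$ by $Dg=g\log g$.
	Imposing this identity approximately, for finitely many polynomials $g$, is a convex condition on a velocity vector.
	Kakutani's theorem can therefore match it with $F$.
\end{remark}

\subsection{Logarithmic Derivations}

\begin{definition}[Logarithmic derivation]
	Let $\OO\subset\Rs$ be a convex subring closed under $\exp$.
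	For $g\in\Rs[\ii]$ put $\chi(g):=g\log\abs g$, with $\chi(0):=0$.
	Let $D:\EE\to\Rs[\ii]$ be a derivation on a subfield $\EE\subset\Rs[\ii]$.
	An element $g\in\EE$ is \emph{good} if
	\[
		Dg-\chi(g)\preccurlyeq g.
	\]
	The derivation is \emph{logarithmic} if all elements of $\EE$ are good.
\end{definition}

\begin{lemma}[Good elements]
	\label{lem_good}
	If a finite sum $\sum_kg_k$ vanishes, then
	\begin{equation}
		\label{eqn_entropy}
		\sum_k\chi(g_k)\preccurlyeq\max_k\abs{g_k}.
	\end{equation}
	Products and quotients of good elements are good.
	If $g,h$ are good and $g,h\preccurlyeq g+h$, then $g+h$ is good.
\end{lemma}

\begin{proof}
	Assume $\mu:=\max_k\abs{g_k}>0$.
	Then $\sum_k\chi(g_k)=\mu\sum_k\chi(g_k/\mu)$, and $\abs\chi\le1$ on the unit disc.
	This proves \eqref{eqn_entropy}.
	The map $g\mapsto Dg/g-\log\abs g$ turns products into sums, which gives the second claim.
	For the third, apply \eqref{eqn_entropy} to $g$, $h$, and $-(g+h)$.
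\end{proof}

\begin{lemma}[Extension]
	\label{lem_extension}
	Let $D:\EE\to\Rs$ be a logarithmic derivation on a countable subfield of $\Rs$, and let finitely many elements of $\Rs$ be given.
	Then $D$ extends to a logarithmic derivation $\HH\to\HH$ on a countable subfield $\HH\subset\Rs$ containing them.
	With the ring $\OO\cap\HH$, the field $\HH$ is a pre-$H$-field.
\end{lemma}

\begin{proof}
	In the first two steps, subfields and values in $\Rs[\ii]$ are allowed.

	\emph{Algebraic elements.}
	The derivation extends uniquely to the algebraic closure of $\EE$.
	We show that the extension is logarithmic.
	Enlarge $\EE$ to a maximal subfield of this closure on which it is logarithmic.
	Suppose that an algebraic element $h\notin\EE$ exists, and take one of least degree $d\ge2$.
	All polynomials of degree less than $d$ split over $\EE$.
	Hence it is enough, for a contradiction, to prove that $h-a$ is good for every $a\in\EE$.

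	Let $q$ be the minimal polynomial of $h$.
	Its derivative is $q_X=d\prod_k(X-a_k)$ with $a_k\in\EE$.
	First suppose that $u:=h-a$ satisfies $u\preccurlyeq h-a_k$ for all $k$.
	Then also $a-a_k\preccurlyeq h-a_k$.
	Write $q(a+X)=\sum_jq_jX^j$.
	Expanding $d\prod_k(u+a-a_k)$ gives $jq_ju^{j-1}\preccurlyeq q_X(h)$.
	Since $\sum_jq_ju^j=0$, it follows that
	\[
		q_ju^j\preccurlyeq uq_X(h)\qquad\text{for all }j\ge0.
	\]
	Let $\equiv$ denote equality up to a term $\preccurlyeq uq_X(h)$.
	Goodness of the $q_j$ and \eqref{eqn_entropy} give
	\[
		q_X(h)Du=-\sum_j(Dq_j)u^j
		\equiv-\sum_j\chi(q_ju^j)+\sum_jjq_ju^j\log\abs u
		\equiv q_X(h)\chi(u).
	\]
	So $u$ is good.

	For general $a$, let $a_k$ be a root of $q_X$ nearest to $h$.
	The case just treated shows that $h-a_k$ is good, and that $h-a$ is good if $h-a\preccurlyeq h-a_k$.
	Otherwise both summands of $h-a=(h-a_k)+(a_k-a)$ are $\preccurlyeq h-a$, and \Cref{lem_good} applies.

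	\emph{Transcendental elements.}
	Let $\EE$ be countable and algebraically closed, and let $h\notin\EE$.
	The value $Dh$ can be chosen freely.
	The extension to $\EE(h)$ is logarithmic if $Dh$ lies in all the discs
	\[
		B_a:=Da+\chi(h-a)+(h-a)\OO[\ii],\qquad a\in\EE.
	\]
	If $h-\tilde a\preccurlyeq h-a$, then goodness of $\tilde a-a$ and \eqref{eqn_entropy} give $B_{\tilde a}\subset B_a$.
	So the discs form a countable chain.
	If it has a least member, choose $Dh$ there.
	Otherwise take a strictly decreasing coinitial sequence of discs $z_k+r_k\OO[\ii]$.
	Then $r_{k+1}\prec r_k$, and the internal set $\{z:\abs{z-z_{k+1}}\le\abs{r_k}\}$ lies between the discs with indices $k+1$ and $k$.
	Saturation supplies a common point.

	\emph{Conclusion.}
	For $\EE\subset\Rs$ and $h\in\Rs$, apply the two steps, restrict to $\EE(h)$, and take the real part of $D$.
	This is a logarithmic extension with values in $\Rs$.
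	Repeating countably often, we adjoin the given elements and all values of $D$, and obtain $\HH$.

	If $f\in\OO\cap\HH$, then $\chi(f)\in\OO$, so $Df\in\OO$.
	If $g>\OO$, then $\log g>\OO$ because $\OO$ is closed under $\exp$, so $Dg/g>\OO$.
	Applying this also to $1/\abs g$ for $0\ne g\prec1$ gives both axioms of \Cref{dfn_preH}.
\end{proof}

\begin{lemma}[Logarithmic velocities]
	\label{lem_velocities}
	For every finite set $G\subset\Q[X_0,\ldots,X_n]$ there is $\kappa\ge1$ such that
	\[
		V(p):=\{w\in\R^{n+1}:\abs{\nabla g(p)\cdot w-\chi(g(p))}\le\kappa\abs{g(p)}\text{ for all }g\in G\}
	\]
	is nonempty for every $p\in\R^{n+1}$.
\end{lemma}

\begin{proof}
	Otherwise choose $p_k$ at which the set is empty for $\kappa=k$, and let $p$ be the class of $(p_k)$ in $\Rs^{n+1}$.
	Let $\OO$ be the ring of elements bounded by integers.
	The zero derivation on $\Q$ is logarithmic.
	Extend it to a field containing the coordinates of $p$, and put $w:=Dp$.
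	Since $\nabla g(p)\cdot w=D(g(p))$, the inequalities hold at $(p,w)$ for some integer $\kappa$.
	They are then solvable at $p_k$ with this $\kappa$ for infinitely many $k$, a contradiction.
\end{proof}

\subsection{Formal Existence}

\begin{proposition}[Formal Filippov solution]
	\label{prop_formal}
	Let $F$ be semialgebraic and satisfy the Filippov condition at $0$.
	There are a pre-$H$-field $\HH$ and elements $t\in\HH$, $x,v\in\HH^n$ such that
	\[
		0<t\prec1,\qquad x\preccurlyeq t,\qquad v\preccurlyeq1,\qquad x'/t'=v\in F(x).
	\]
\end{proposition}

\begin{proof}
	Let $M$ bound $F$ near $0$.
	Fix a finite set $G$ containing all the variables, and take $\kappa$ and $V$ from \Cref{lem_velocities}.
	For small real $t>0$, consider the cube $Q:=\{x:\nrm x\le(M+1)t\}$.
	Every $(w_0,\ldots,w_n)\in V(t,x)$ satisfies $\abs{w_0-t\log t}\le\kappa t$, so $w_0<0$.
	Put
	\[
		W(x):=\{(w_1,\ldots,w_n)/w_0:w\in V(t,x)\},\qquad x\in Q.
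	\]
	This multifunction has compact graph.
	Its values are nonempty and convex, being perspective images of convex sets.

	On the face $x_l=\pm(M+1)t$, we have
	\[
		\frac{w_l}{w_0}=\pm(M+1)\frac{\log t+\log(M+1)+\theta_l}{\log t+\theta_0},
		\qquad\abs{\theta_0},\abs{\theta_l}\le\kappa.
	\]
	For all sufficiently small $t$, every $u\in W(x)-F(x)$ therefore satisfies $\pm u_l>0$ on that face.

	Let $\Pi$ be coordinatewise clipping to $Q$.
	Apply Kakutani's theorem, on the product of $Q$ and a large closed ball, to
	\[
		(x,u)\mapsto\{\Pi(x-u)\}\times(W(x)-F(x)).
	\]
	At a fixed point, $x_l=\pm(M+1)t$ would force $\pm u_l\le0$.
	Thus $x$ is interior to $Q$ and $u=0$.
	So $W(x)$ meets $F(x)$.

	Now exhaust $\Q[X_0,\ldots,X_n]$ by increasing finite sets $G_k$, with constants $\kappa_k$.
	Let $\exp_k$ be the $k$-fold exponential, and carry out the construction with $t_k<1/\exp_k(\kappa_k)$.
	Passing to classes in $\Rs$ gives $\kappa$, $p=(t,x)$, and $w$ with
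	\[
		\nrm x\le(M+1)t,\qquad v:=(w_1,\ldots,w_n)/w_0\in F(x),\qquad\nrm v\le M.
	\]
	Let $\OO$ consist of the elements bounded by $\exp_j(\kappa)$ for some $j\in\N$.
	It is a convex subring closed under $\exp$, and $t\prec1$.
	Every rational polynomial $g$ satisfies
	\[
		\nabla g(p)\cdot w-\chi(g(p))\preccurlyeq g(p).
	\]
	In particular, $g(p)=0$ implies $\nabla g(p)\cdot w=0$.
	Hence $D(g(p)):=\nabla g(p)\cdot w$ defines a derivation on $\Q(p)$, and it is logarithmic.
	Apply \Cref{lem_extension}.
\end{proof}

\section{Certification of Transseries}
\label{sec_trans}

\begin{remark}
	This section shows that the five rules suffice for relations satisfied by grid-based transseries.
	The series are sorted into finitely many scales of growth.
	At each scale, rules (E) and (G) introduce the new monomials, and rule (L) corrects a truncated series to an exact solution.
	Throughout, $C$ is $\R$ or $\Rs$.
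	The letter $N$ always denotes an ordinary positive integer, also when $C=\Rs$.
\end{remark}

\subsection{Towers}

\begin{lemma}[Tower of scales]
	\label{lem_tower}
	Let finitely many elements of $\TT_C$ be given.
	After multiplying the derivation by a positive element, there are divisible monomial groups $\{1\}=\GG_0\subset\cdots\subset\GG_k$, of finite dimension over $\Q$, with the following properties.
	\begin{enumerate}
		\item Each $\FF_j:=C[[\GG_j]]$ is a real closed differential field, and $\FF_k$ contains the given elements.
		For $j\ge1$ and $\mm\in\GG_j$, one has $\mm^\dagger\in\FF_{j-1}$.
		\item Some $\xi\in\GG_1$ satisfies $\xi'=-\xi$ and $\abs f\le\xi$ for all given elements $f\prec1$.
		\item For each $j\ge1$ there is $b\in\GG_j$ with $\beta:=b^\dagger\ge1$ such that $b^{-N}\to0$ in the order topology of $\FF_j$.
		In this topology the derivation is continuous and the subfield $\FF_{j-1}(\GG_j)$ is dense.
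		\item For $0\ne f\in\FF_j$, one has $\abs{f^\dagger}\le N\beta$ for some $N$.
		If $f>\FF_{j-1}$, then $f^\dagger\ge1/N$ for some $N$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Take the $\bb_l$ from \Cref{thm_vdh}, and divide the derivation by $\bb_1^\dagger$.
	Then $1=\bb_1^\dagger\prec\bb_2^\dagger\prec\cdots$ are positive, and induction gives $\bb_l^\dagger\in C[[\bb_1^C\cdots\bb_{l-1}^C]]$.
	In particular, $\mm\mapsto\mm^\dagger$ is a strictly increasing homomorphism on monomials.

	Choose grids for the given elements and for each $\bb_l^\dagger$, the latter inside $\bb_1^C\cdots\bb_{l-1}^C$.
	Let $\GG$ be the divisible group generated by $\bb_1$ and the finitely many monomials defining these grids.
	Let $\GG_0\subset\cdots\subset\GG_k$ be all its convex subgroups.
	The quotients $\GG_j/\GG_{j-1}$ are archimedean.

	Let $1\ne\mm\in\GG_j$, and let $\bb_l$ be the last basis element occurring in $\mm$.
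	Every monomial of $\GG\cap\bb_1^C\cdots\bb_{l-1}^C$ has all its integer powers below $\max\{\mm,\mm^{-1}\}$, so it lies in $\GG_{j-1}$.
	Thus $\mm^\dagger\in\FF_{j-1}$, and (1) follows.

	For (2), take $\xi=\mm^{1/N}$ with $\mm\in\GG_1$, $\mm<1$, and $N$ large.
	Then $\xi^\dagger$ is a negative element of $C$.
	Rescale the derivation by a positive constant so that $\xi^\dagger=-1$.

	For $j=1$ put $b:=1/\xi$, and for $j>1$ take any $b\in\GG_j$ with $b>\GG_{j-1}$.
	Then $\beta\ge1$, and the powers $b^N$ are cofinal in $\FF_j$.
	Because $\GG_j/\GG_{j-1}$ is archimedean, the part of a grid above $b^{-N}$ meets only finitely many cosets of $\GG_{j-1}$.
	The terms of a series in one such coset form a monomial times an element of $\FF_{j-1}$.
	This proves density.

	If $\mm\prec1$ lies in $\GG_l\setminus\GG_{l-1}$, then $\mm'\in\mm\FF_{l-1}$, so $\mm'\prec1$.
	Hence the derivation is small.
	It follows that $f^\dagger-\mm^\dagger\prec1$ when $\mm$ is the leading monomial of $f$.
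	Now (4) follows from $b^{-N}\le\mm\le b^N$ for large $N$, and from $\mm^N\ge b$ for large $N$ when $f>\FF_{j-1}$.
	Finally, (4) gives $\abs{f'}\le b\beta\abs f$, so the derivation is continuous.
\end{proof}

\subsection{Approximate Diagonalization}

\begin{lemma}[Diagonal form with bounded remainder]
	\label{lem_diagonal}
	Fix $j\ge1$, with $b$ and $\beta$ as in \Cref{lem_tower}.
	For every $d\times d$ matrix $A$ over $\FF_j[\ii]$ there are an invertible matrix $T$ and a diagonal matrix $\Lambda$ over $\FF_j[\ii]$, and an integer $N$, such that
	\[
		\nrm{T^{-1}AT-T^{-1}T'-\Lambda}\le N\beta.
	\]
\end{lemma}

\begin{proof}
	Put $\vartheta f:=f'/\beta$ and replace $A$ by $A/\beta$.
	A substitution $u=T\tilde u$ in $\vartheta u=Au$ replaces $A$ by $T^{-1}AT-T^{-1}\vartheta T$.
	We must make this matrix diagonal up to a remainder bounded by an integer.
	Adding a scalar matrix to $A$ does not affect this task.
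	We use induction on $d$, the case $d=1$ being trivial.

	By the cyclic vector lemma \cite[Section~2.1]{PS03}, we may assume that $A$ is a companion matrix.
	Subtract a scalar matrix to make the trace zero.
	Then restore companion form by taking $u_1,\vartheta u_1,\ldots,\vartheta^{d-1}u_1$ as unknowns.
	This substitution is triangular with unit diagonal, so it preserves the trace.
	The last row is now $(a_d,\ldots,a_1)$ with $a_1=0$.

	Choose $\rho\in\GG_j$ with $\rho\asymp\max\{1,\abs{a_2}^{1/2},\ldots,\abs{a_d}^{1/d}\}$.
	Since $\vartheta\rho/\rho\preccurlyeq1$, the substitution $\diag(1,\rho,\ldots,\rho^{d-1})$ gives
	\[
		A=\rho(A_0+E),\qquad E\prec1,
	\]
	where $A_0$ is a companion matrix over $C[\ii]$ with trace zero.

	If $\rho=1$, triangularize $A_0$ over $C[\ii]$.
	A constant diagonal scaling makes its off-diagonal entries at most $1$ in modulus.
	Constant substitutions preserve $E\prec1$, so this case is complete.

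	If $\rho\succ1$, the last row of $A_0$ is nonzero.
	Then $A_0$ has trace zero and is not nilpotent, so it has two distinct eigenvalues.
	After a constant substitution, $A_0=\diag(A_1,A_2)$, with blocks of smaller size and disjoint spectra.
	The substitution $\left(\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right)$ makes $A$ block upper triangular if
	\begin{equation}
		\label{eqn_riccati}
		A_2X-XA_1=\rho^{-1}\vartheta X-E_{21}-E_{22}X+XE_{11}+XE_{12}X.
	\end{equation}
	The linear map on the left is invertible over $C[\ii]$.

	By Dickson's lemma, there is a monoid with finitely many generators $\prec1$ in $\GG_j$ which contains $\rho^{-1}$, the supports of the entries of $E$, and the supports of all $\vartheta\mm/\mm$ with $\mm\in\GG_j$.
	For the last requirement, it suffices to let $\mm$ run through a $\Q$-basis.
	Let $I_n$ consist of the series supported on products of at least $n$ generators.
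	Then $\vartheta I_n\subset I_n$ and $I_1I_n\subset I_{n+1}$.
	Again by Dickson's lemma, each monomial occurs in only finitely many $I_n$.
	The right side of \eqref{eqn_riccati} preserves matrices over $I_1$, and among these it turns congruence modulo $I_n$ into congruence modulo $I_{n+1}$.
	Successive approximation from $X=0$ therefore converges coefficientwise to a grid-based solution.

	Let $T_1,T_2$ be given by induction for the two diagonal blocks.
	For large $N$, the substitution $\diag(T_1,b^{-N}T_2)$ makes the upper right block at most $1$ in norm.
	The factor $b^{-N}$ only adds $NI$ to the second diagonal block.
\end{proof}

\subsection{Certified Tuples}

\begin{definition}[Certified tuple]
	Fix a tower as in \Cref{lem_tower} and a parameter $c\in C^m$.
	A tuple $a$ from $\FF_k$ \emph{satisfies} a relation $S$ if $(c,a,a')\in S$.
	It is \emph{certified} if every relation that it satisfies has a certificate whose domain contains $c$.
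	A subfield is certified if all its finite tuples are.
\end{definition}

\begin{lemma}[Algebraic step]
	\label{lem_algebraic}
	If $a$ is certified and the entries of $\tilde a$ are algebraic over $\Q(c,a)$, then $\tilde a$ is certified.
	Moreover, $\FF_0=C$ is certified.
\end{lemma}

\begin{proof}
	Each entry of $\tilde a$ is a root of a polynomial over $\Q[c,a]$ with nonzero discriminant.
	Hence $\tilde a=\phi(c,a)$ for a semialgebraic $C^1$ map $\phi$ on an open set $U$.
	Differentiating the polynomial equations gives $\tilde a'=\Diff_z\phi(c,a)a'$.
	If $\tilde a$ satisfies $S$, then $a$ satisfies
	\[
		\{(c,z,\dot z):(c,z)\in U,\ (c,\phi(c,z),\Diff_z\phi(c,z)\dot z)\in S\}.
	\]
	Take a certificate for this relation and apply (M) and (W).

	The empty tuple is certified by definition.
	Hence so is every tuple from the real closure of $\Q(c)$ in $C$.
	If a tuple $a$ from $C$ satisfies $S$, then $(c,a,0)\in S$.
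	By Tarski--Seidenberg, some tuple from that real closure also satisfies $S$.
\end{proof}

\begin{lemma}[Exponential step]
	\label{lem_exponential}
	If $\FF_{j-1}$ is certified, then so is the real closure of $\FF_{j-1}(\GG_j)$ in $\FF_j$.
\end{lemma}

\begin{proof}
	Let $\xi=(\xi_1,\ldots,\xi_r)$ be monomials representing a $\Q$-basis of $\GG_j/\GG_{j-1}$.
	By \Cref{lem_algebraic}, it suffices to certify $(a,\xi)$ for each tuple $a$ from $\FF_{j-1}$.
	Let $S$ be a relation that it satisfies.
	Put $\gamma_l:=\xi_l^\dagger$ and $\hat a:=(a,a',\gamma)$, a tuple from $\FF_{j-1}$.

	In the formula for $S$, replace $\dot a$ by the corresponding coordinates of $\hat a$, and $\dot\xi_l$ by $\gamma_l\xi_l$.
	Membership in $S$ is then determined by the signs of finitely many polynomials
	\[
		q=\sum_\nu q_\nu(c,\hat a)\xi^\nu.
	\]
	The monomials $\xi^\nu$ lie in distinct cosets of $\GG_{j-1}$.
	Thus, if $q$ has $n_q\ge1$ nonzero terms at our tuple, one of them, with index $\mu$, satisfies
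	\[
		w_\nu:=\frac{\abs{q_\mu(c,\hat a)}\,\xi^\mu}{n_q\abs{q_\nu(c,\hat a)}\,\xi^\nu}>\FF_{j-1}
	\]
	for every other nonzero term.
	By \Cref{lem_tower}(4), there is $\theta\in\Q_{>0}$ such that all these ratios satisfy
	\begin{equation}
		\label{eqn_growth}
		w_\nu^\dagger=(\mu-\nu)\cdot\gamma+\bigl(q_\mu(c,\hat a)/q_\nu(c,\hat a)\bigr)^\dagger\ge\theta.
	\end{equation}

	Form the relation which records the signs of all $q_\nu(c,\hat a)$, the inequalities \eqref{eqn_growth}, and the fact that the second block of $\hat a$ is the derivative of the first.
	It involves only $(c,\hat a,\hat a')$, so it has a certificate whose domain contains $c$.
	Add the $\xi_l$ by (E), and impose all the conditions $w_\nu\ge1$ by (G).
	On the resulting relation, each $q$ has the same sign as at our tuple.
	Project to $(a,\xi)$ by (M) and apply (W).
\end{proof}

\begin{lemma}[Correction step]
	\label{lem_correction}
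	Let $\KK\subset\FF_j$ be a certified real closed differential subfield containing $\FF_{j-1}(\GG_j)$.
	For every $y\in\FF_j$, the real closure of $\KK(y,y',y'',\ldots)$ in $\FF_j$ is certified.
\end{lemma}

\begin{proof}
	We use the following observation.
	If a set defined by polynomial inequalities over $\KK$ contains a point whose coordinates are algebraically independent over $\KK$, then it contains a neighborhood of that point.
	Indeed, no nonzero defining polynomial vanishes there.

	\emph{The differentially transcendental case.}
	Suppose that $y,y',\ldots$ are algebraically independent over $\KK$.
	Let $(a,y,\ldots,y^{(r)})$ satisfy $S$, with $a$ from $\KK$.
	By the observation and \Cref{lem_tower}(3), $S$ is still satisfied when $y$ is replaced by a sufficiently close element of $\KK$.
	So $S$ has the required certificate, and \Cref{lem_algebraic} completes this case.

	\emph{Reduction to a differential equation.}
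	Otherwise we may assume $y\notin\KK$.
	There is $r\ge1$ such that $Y:=(y,\ldots,y^{(r-1)})$ is algebraically independent over $\KK$ and all further derivatives are algebraic over $\KK(Y)$.
	It suffices to certify $(a,Y)$ for every sufficiently large tuple $a$ from $\KK$.
	As in \Cref{lem_algebraic}, we then have
	\[
		Y'=f(a,Y)
	\]
	for a semialgebraic $C^1$ map $f$ on an open set $U$.
	Let $(a,Y)$ satisfy $S$.
	By the observation, all $Z$ near $Y$ in $\FF_j^r$ satisfy
	\begin{equation}
		\label{eqn_target}
		(a,Z)\in U,\qquad\bigl(c,(a,Z),(a',f(a,Z))\bigr)\in S.
	\end{equation}

	\emph{Choice of data in $\KK$.}
	Apply \Cref{lem_diagonal} to $\Diff_Zf(a,Y)$, and approximate using \Cref{lem_tower}(3).
	This gives an invertible $T$ and a diagonal $\Lambda$ over $\KK[\ii]$, a matrix $J$ over $\KK$, and an integer $N_0$ such that
	\[
		B:=T^{-1}JT-T^{-1}T'-\Lambda,\qquad
		\nrm B\le N_0\beta,\qquad
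		\nrm T\nrm{T^{-1}}\nrm{\Diff_Zf(a,Y)-J}<1.
	\]
	Put $\varepsilon:=b^{-N}$ and $\lambda_l:=\Lambda_{ll}+N\beta$.
	Each $\abs{\re\Lambda_{ll}}/\beta$ is either bounded by an integer or exceeds every integer.
	Hence, for all large $N$,
	\begin{equation}
		\label{eqn_gap}
		\abs{\re\lambda_l}\ge2(N_0+1)\beta\qquad(l=1,\ldots,r).
	\end{equation}
	Fix $N$ so large that, in addition, all $Z$ with $\nrm{Z-Y}\le2\varepsilon\nrm T$ satisfy \eqref{eqn_target} and
	\begin{equation}
		\label{eqn_jacobian}
		\nrm T\nrm{T^{-1}}\nrm{\Diff_Zf(a,Z)-J}\le1.
	\end{equation}
	Finally, choose $\hat Y\in\KK^r$ so close to $Y$ that
	\begin{equation}
		\label{eqn_residual}
		\nrm{\hat Y-Y}\le\varepsilon\nrm T,\qquad
		\nrm{\varepsilon^{-1}T^{-1}(f(a,\hat Y)-\hat Y')}\le1.
	\end{equation}
	This is possible because $f$ and the derivation are continuous.

	\emph{The contraction.}
	For $u\in\DD^r$ define
	\begin{align*}
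		Z(u)&:=\hat Y+\re(\varepsilon Tu),\\
		g(u)&:=Bu+\varepsilon^{-1}T^{-1}\bigl(f(a,Z(u))-\hat Y'-J\re(\varepsilon Tu)\bigr).
	\end{align*}
	Then $\nrm{Z(u)-Y}\le2\varepsilon\nrm T$, so $Z(u)$ satisfies \eqref{eqn_target}.
	By \eqref{eqn_residual}, $\nrm{g(0)}\le1$.
	The mean value theorem holds for semialgebraic maps over $\FF_j$.
	Together with \eqref{eqn_jacobian}, it shows that $g$ has Lipschitz constant at most $N_0\beta+1$.
	Since $\beta\ge1$, \eqref{eqn_gap} gives all three inequalities in \eqref{eqn_L}.

	Let $\hat a$ list $a,a',\hat Y,\hat Y',\varepsilon,\beta,J$ and the real and imaginary parts of $T,T',\Lambda$.
	This is a tuple from $\KK$.
	Regard $\lambda$, $Z$, and $g$ as semialgebraic functions of its coordinates.
	Let $\hat S$ be the relation stating that:
	\begin{itemize}
		\item the coordinates $a',\hat Y',T'$ are the derivatives of $a,\hat Y,T$;
		\item $\varepsilon>0$, $\dot\varepsilon=-N\beta\varepsilon$, and $T$ is invertible;
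		\item $Z(u)$ satisfies \eqref{eqn_target} for all $u\in\DD^r$;
		\item \eqref{eqn_L} holds, and each $\re\lambda_l$ has the sign found above.
	\end{itemize}
	The tuple $\hat a$ satisfies $\hat S$, so $\hat S$ has a certificate whose domain contains $c$.
	Apply (L).

	On the new relation, $W:=\varepsilon Tu$ satisfies
	\[
		\dot W=JW+f(a,Z)-\hat Y'-J\re W.
	\]
	Since $J$ is real, taking real parts gives $\dot Z=f(a,Z)$.
	By \eqref{eqn_target}, rule (M) for the polynomial map $(\hat a,u)\mapsto(a,Z(u))$ produces a subset of $S$.
	Rule (W) finishes the certificate.
\end{proof}

\begin{theorem}[Completeness for towers]
	\label{thm_complete}
	For every tower as in \Cref{lem_tower} and every $c\in C^m$, the field $\FF_k$ is certified.
\end{theorem}

\begin{proof}
	The field $\FF_0$ is certified by \Cref{lem_algebraic}.
	Suppose that $\FF_{j-1}$ is certified, and let a finite tuple from $\FF_j$ be given.
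	Start with the differential field of \Cref{lem_exponential}, and adjoin the entries one at a time by \Cref{lem_correction}.
\end{proof}

\section{Filippov Solutions}
\label{sec_main}

\begin{remark}
	This section assembles the algorithm.
	It searches through certificates until their domains cover the parameter set.
	Coefficients in $\Rs$ are used to show that finitely many domains suffice.
\end{remark}

\subsection{From Formal to Computable Solutions}

\begin{definition}[Computable family of arcs]
	A \emph{computable family of arcs} over $P\subset\R^m$ consists of a computable function $\delta:P\to(0,\infty)$ and a computable function $y$ on
	\[
		\{(c,t):c\in P,\ 0\le t\le\delta(c)\}.
	\]
\end{definition}

\begin{definition}[Bounded formal solution]
	Let $\Sigma\subset\R^m\times\R\times\R^p\times\R^p$ be semialgebraic.
	Let $c$ have real algebraic coordinates, so that the fibre of $\Sigma$ over $c$ is again semialgebraic.
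	A \emph{bounded formal solution at $c$} consists of elements $t,y_1,\ldots,y_p$ of a pre-$H$-field such that
	\begin{equation}
		\label{eqn_formal}
		0<t\prec1,\qquad y\preccurlyeq1,\qquad(c,t,y,y'/t')\in\Sigma.
	\end{equation}
\end{definition}

\begin{theorem}[Computable transfer]
	\label{thm_transfer}
	Let $P$ and $\Sigma$ be semialgebraic.
	Assume that $\Sigma$ has a bounded formal solution at every point of $P$ with algebraic coordinates.
	From formulas for $P$ and $\Sigma$, an algorithm computes a finite semialgebraic partition of $P$ and, over each piece, a computable family of arcs $(\delta,y)$.
	Each $y(c,\cdot)$ is $C^1$ on $(0,\delta(c)]$ and satisfies
	\[
		(c,t,y(c,t),\partial_ty(c,t))\in\Sigma,\qquad0<t\le\delta(c).
	\]
\end{theorem}

\begin{proof}
	\emph{Solutions in transseries.}
	Let $\Phi(c)$ be the first-order formula asserting that \eqref{eqn_formal} is solvable.
	For algebraic $c\in P$, take a bounded formal solution and rescale the derivation so that $(1/t)'=1$.
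	Extend to an $H$-closed field.
	Its derivation is small, because $f\prec1$ implies $f'\prec t^\dagger=-t$.

	Algebraic numbers are definable without parameters.
	By \Cref{thm_adh}(2), $\Phi(c)$ therefore holds in every $H$-closed field with small derivation.
	In the field of \Cref{thm_adh}(3), all constants are algebraic.
	Hence the sentence ``$\Phi(c)$ holds for every tuple of constants $c\in P$'' is true there.
	It is then true in $\TT_C$ for $C=\Rs$.

	\emph{Certificates.}
	Let $S$ be the following relation in the unknowns $(\xi,t,y,y_0)$:
	\begin{gather*}
		\dot\xi=-\xi,\qquad0<t\le\xi,\qquad\dot t<0,\\
		\dot y_0=0,\qquad\nrm{y-y_0}\le\xi,\qquad(c,t,y,\dot y/\dot t)\in\Sigma.
	\end{gather*}
	Let $c\in\Rs^m$ belong to $P$, and let $(t,y)$ solve \eqref{eqn_formal} in $\TT_C$.
	Let $y_0$ be the constant term of $y$.
	Apply \Cref{lem_tower} to $t$ and the entries of $y-y_0$.
	Rescaling the derivation by a positive element preserves $y'/t'$ and the inequality $t'<0$.
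	So $(\xi,t,y,y_0)$ satisfies $S$.
	By \Cref{thm_complete}, $S$ has a certificate whose domain contains $c$.

	\emph{Finiteness.}
	Enumerate all certificates for $S$, using \Cref{thm_sound}.
	Suppose that no finitely many of their domains cover $P$.
	Choose a real point $c_k\in P$ outside the first $k$ domains.
	The class of $(c_k)$ in $\Rs^m$ belongs to $P$ and to no domain, a contradiction.

	The algorithm runs the enumeration until the domains found cover $P$, which is a decidable condition.
	Intersecting them with $P$ and removing overlaps gives the partition.

	\emph{Physical time.}
	Over each piece, \Cref{thm_sound} gives a computable solution of $S$.
	The function $s\mapsto t(c,s)$ has negative derivative and tends to zero, since $\xi(c,s)=\xi(c,0)\exp(-s)$.
	Put $\delta(c):=t(c,0)$.
	The inverse $s(c,\tau)$ is $C^1$ in $\tau\in(0,\delta(c)]$, and it is computable by strict monotonicity.
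	Define
	\[
		\hat y(c,\tau):=y(c,s(c,\tau))\quad(\tau>0),\qquad\hat y(c,0):=y_0(c).
	\]
	The required relation holds for $\hat y$ by the chain rule.

	It remains to evaluate $\hat y$ without deciding whether $\tau=0$.
	Given $\varepsilon>0$, find $s$ with $\xi(c,s)<\varepsilon$.
	Search in parallel for a verification of $\tau>0$ or of $\tau<t(c,s)$; at least one search succeeds.
	In the first case use the formula above.
	In the second, $y_0(c)$ is within $\varepsilon$ of the value.
\end{proof}

\subsection{Exact Solutions}

\begin{theorem}[Computable local Peano--Filippov theorem]
	\label{thm_main}
	Let $P\subset\R^m$, the map $x_0:P\to\R^n$, and the multifunction $(c,x)\mapsto F_c(x)\subset\R^n$ be semialgebraic.
	Assume that $F_c$ satisfies the Filippov condition at $x_0(c)$ for every $c\in P$.
	From these data, an algorithm computes a finite semialgebraic partition of $P$ and, over each piece, a computable family of arcs $(\delta,(x,v))$ such that
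	\[
		x(c,t)=x_0(c)+\int_0^tv(c,\tau)\,d\tau,\qquad v(c,t)\in F_c(x(c,t))
	\]
	for \emph{every} $t\in[0,\delta(c)]$.

	If finitely many semialgebraic sets $X_1,\ldots,X_q\subset\R^n\times\R^n$ are also given, the output can be chosen as follows.
	For each $c$ and $l$, the pair $(x(c,t),v(c,t))$ lies in $X_l$ either for all $t\in(0,\delta(c)]$ or for none.
\end{theorem}

\begin{proof}
	Take unknowns $y=(x,v,\sigma)$, and let $\Sigma$ express
	\[
		\frac{dx}{dt}=v\in F_c(x),\qquad
		\nrm{x-x_0(c)}^2\le t,\qquad
		\sigma\in\{0,1\}^q,\qquad
		\sigma_l=1\iff(x,v)\in X_l.
	\]
	For algebraic $c\in P$, the multifunction $F_c(x_0(c)+\,\cdot\,)$ is semialgebraic.
	Apply \Cref{prop_formal} to it, and pass to an $H$-closed extension, which contains $x_0(c)$.
	After translation we have $x-x_0(c)\preccurlyeq t\prec1$, so the second condition holds.
	With $\sigma$ defined by the last condition, this is a bounded formal solution.
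	Thus \Cref{thm_transfer} applies.

	The resulting $x$, $v$, and $\sigma$ are continuous on $[0,\delta(c)]$.
	Hence $x(c,0)=x_0(c)$, the integral identity holds, and $\sigma$ is constant in $t$.
	Closedness of the graph gives the inclusion at $t=0$.
\end{proof}

\begin{remark}[Relation to the constructive framework]
	The velocity is continuous, so $(x,v)$ is an exact Filippov solution in the sense of \cite{Osi26} on every rational interval $[0,T]\subset[0,\delta(c)]$.
	The dependence on $c$ resembles the regular functions of that paper.
	There are finitely many continuous branches, and a branch can be evaluated once a piece containing $c$ is named.
	Here the branches need not be uniformly continuous on their pieces.
\end{remark}

\begin{corollary}[Computable coefficients]
	\label{cor_coefficients}
	Let the graph of $F$ be given by a finite Boolean combination of polynomial inequalities with computable real coefficients.
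	Let $F$ satisfy the Filippov condition at a computable point $x_0$.
	Then $\dot x\in F(x)$, $x(0)=x_0$, has a computable $C^1$ solution with computable derivative on some interval $[0,T]$ with $T>0$.
	If the coefficients and $x_0$ are algebraic, an algorithm finds $T$ and the solution from these data.
\end{corollary}

\begin{proof}
	Treat the coefficients and $x_0$ as the parameter.
	Let $P$ be the set of all parameter values at which the Filippov condition holds.
	This condition is first-order, so $P$ is semialgebraic.
	The given parameter lies in one piece of the partition from \Cref{thm_main}, and we run the program for that piece.
	For an algebraic parameter, the piece is found by exact sign tests.
\end{proof}

\begin{example}[Elementary nonlinearities]
	Let $\phi:\R^n\to\R^k$ be computable and $C^1$, with $\Diff\phi(x)=R(x,\phi(x))$ for a matrix $R$ of rational polynomials.
	For instance, $\phi$ may list the sines, cosines, and exponentials of the coordinates.
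	Consider $\dot x\in G(x,\phi(x))$, where $G:\R^{n+k}\rightrightarrows\R^n$ is semialgebraic and locally bounded, with closed graph and nonempty convex values.
	Apply \Cref{thm_main} to
	\[
		F(x,w):=\{(v,R(x,w)v):v\in G(x,w)\},
	\]
	and start at $(x_0,\phi(x_0))$.
	Both $w(t)$ and $\phi(x(t))$ solve $\dot w=R(x(t),w)v(t)$, so they coincide.
	Hence the original inclusion has a computable local solution from every computable initial state.
\end{example}

\subsection{Viable Solutions}

\begin{corollary}[Computable local viability]
	Let $K\subset\R^n$ be nonempty, closed, convex, and semialgebraic.
	Let $F:K\rightrightarrows\R^n$ be semialgebraic and locally bounded, with closed graph and convex values.
	Assume that $F(x)$ meets the contingent cone of $K$ at $x$ for every $x\in K$.
	Then the conclusion of \Cref{thm_main} holds with parameter $x_0\in K$, and the computed arcs stay in $K$.
\end{corollary}

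\begin{proof}
	Let $\Pi$ be the Euclidean projection onto $K$, and put
	\[
		\tilde F(x):=\{v\in F(\Pi x):\langle x-\Pi x,v\rangle\le0\}.
	\]
	The vector $x-\Pi x$ is normal to $K$ at $\Pi x$, so the tangency assumption makes $\tilde F(x)$ nonempty.
	Thus $\tilde F$ is semialgebraic, satisfies the Filippov condition everywhere, and equals $F$ on $K$.
	Apply \Cref{thm_main} to $\tilde F$.
	Along a computed arc, the squared Euclidean distance to $K$ starts at zero and has derivative $2\langle x-\Pi x,v\rangle\le0$.
\end{proof}

\subsection{Scope}

\begin{example}[A partition is necessary]
	Let $F(x)=\{\operatorname{sign}x\}$ for $x\ne0$ and $F(0)=[-1,1]$.
	For $x_0\ne0$, the only solution is $x_0+t\operatorname{sign}x_0$.
	Hence no single continuous family of arcs with positive continuous horizon covers a neighborhood of $x_0=0$.
\end{example}

\begin{remark}[What is not claimed]
	Semialgebraicity in \Cref{cor_coefficients} cannot be weakened to computability of a continuous field, by \cite{PR79}.
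	The horizon in \Cref{thm_main} is an output and need not be bounded below on a piece.
	One may restart from the endpoint of an arc when the Filippov condition holds there, but restart times may accumulate, and nothing is asserted on a prescribed horizon.
	For a general real parameter, a piece containing it must be supplied along with its approximations.
	Finally, checking and executing a certificate are explicit procedures, but the proof that the search stops uses classical logic and gives no running-time estimate.
\end{remark}

\section{Statement of AI Use}

This manuscript, including its proofs, was produced by an AI system.
It has not been refereed or formally verified.

\end{document}
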